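# Graph-cover Pseudocodewords over Arbitrary Finite Fields: A Characterization up to a Constant Translation of the Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over $\mathbb F_2$, $\mathbb F_3$ and $\mathbb F_4$, the unscaled graph-cover pseudocodewords are known to be exactly the integer points of the fundamental cone with zero syndrome. This description does not extend to all fields.

We prove that it does hold on the translate of the cone by $2J$, where $J$ is the all-ones matrix. This is true for every finite field and every parity-check matrix whose checks have degree at least two. If all checks have degree at least ten, translation by $J$ suffices. A translation of constant order is necessary, already for one check of degree three in characteristic two. We also show that, for check degrees at least two, every real point of the cone differs from an unscaled pseudocodeword by less than $6$ in each entry.

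## I. Introduction

The errors of the linear-programming decoder [1] are governed by pseudocodewords, which can be described as codewords of finite covers of the Tanner graph [2], [3]. It is therefore natural to ask which matrices of symbol counts arise from such covers.

Koetter, Li, Vontobel and Walker [4] answered this question for binary codes, and Skachek [5] answered it for ternary codes. In both cases an integer matrix arises from a cover precisely when it lies in the fundamental cone and has zero syndrome. A theorem of Vodička [6] gives the same answer over $\mathbb F_4$. These proofs work with explicit lists of inequalities, and no such list is known for a general field.

In this work, we treat all finite fields $\mathbb F_q$ at once, without listing inequalities. We assume only that every check has degree at least two. The syndrome condition turns out to characterize the pseudocodewords throughout the translate of the cone by $2J$ (Theorem V.4). The constant $2$ is independent of the field, the length and the check degrees. For checks of large degree $d$, it is enough to translate $O(\log\min\{d,q\})$ positions of each check. We also replace the approximation theorems of [4], [5], which rescale the pseudocodeword, by an absolute error bound with no rescaling (Theorem V.6).

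The translation cannot be dropped. For every $\varepsilon<1/12$, the statement with $\varepsilon J$ in place of $2J$ fails over all sufficiently large fields of characteristic two (Theorem IV.1). Our characterization does not decide the points of the cone outside the translate. For $q\le4$, those points are covered by the earlier theorems.

## II. Definitions and Settings

Let $\mathbb F=\mathbb F_q$, and let $H$ be an $m\times n$ matrix over $\mathbb F$. Write $\mathcal I_j$ for the support of row $j$ and $d_j=|\mathcal I_j|$ for the degree of check $j$. **Throughout, $d_j\ge2$ for all $j$.** The local code of check $j$ is
$$\mathcal C_j=\Big\{v\in\mathbb F^{\mathcal I_j}:\sum_{i}H_{j,i}v_i=0\Big\}.$$

An *$M$-cover* of the Tanner graph has $M$ copies of each variable and of each check. Whenever $H_{j,i}\ne0$, the copies of variable $i$ are perfectly matched to the copies of check $j$ by edges labeled $H_{j,i}$.

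A labeling of the variable copies by elements of $\mathbb F$ has a $(q-1)\times n$ matrix $F=(f_i^{(\alpha)})$, where $f_i^{(\alpha)}$ counts the copies of variable $i$ labeled $\alpha\in\mathbb F^*$. If all check copies are satisfied, $F$ is an (unscaled) *pseudocodeword matrix*.

We regard a nonnegative integer matrix $F$ as a collection of *tokens*, with $f_i^{(\alpha)}$ tokens $(i,\alpha)$ of position $i$ and value $\alpha$. The *weight* of a column is the sum of its entries. Put
$$\sigma_i(F)=\sum_{\alpha\in\mathbb F^*}f_i^{(\alpha)}\alpha\in\mathbb F .$$
We say that $F$ has *zero syndrome* if $\sum_iH_{j,i}\sigma_i(F)=0$ for all $j$.

For a word $v$, let $\chi(v)$ be the matrix with one token $(i,v_i)$ for each $v_i\neq0$. Let $J$ be the all-ones matrix. Let $J_T$ have ones in the columns of $T$ and zeros elsewhere. Inequalities and ceilings of matrices are taken entrywise.

**Definition II.1.** The *fundamental cone* $\mathcal K_q(H)$ consists of the nonnegative real matrices whose restriction to each $\mathcal I_j$ is a nonnegative combination of the matrices $\chi(v)$, $v\in\mathcal C_j$. The *fundamental polytope* $\mathcal P_q(H)$ is obtained by requiring convex combinations, and column weights at most one.

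For $q=2,3$ these are the cones of [4], [5]. The following standard fact (cf. [3]) reduces our questions to single checks.

**Lemma II.1.** A nonnegative integer matrix $F$ is the pseudocodeword matrix of an $M$-cover if and only if its column weights are at most $M$ and each restriction $F|_{\mathcal I_j}$ is a sum of at most $M$ matrices $\chi(v)$, $v\in\mathcal C_j$.

*Proof.* The words seen by the copies of check $j$ give such a sum. Conversely, label the $M$ copies of each variable as $F$ prescribes, and pad each sum with zero words to $M$ terms. Assign these words to the copies of check $j$. For $i\in\mathcal I_j$, each symbol occurs equally often among the labels of variable $i$ and in position $i$ of these words. So the copies can be matched accordingly. ∎

In particular, every pseudocodeword matrix lies in $\mathcal K_q(H)$ and has zero syndrome.

Multiplying position $i$ by $H_{j,i}$ permutes the entries of column $i$ and fixes every $J_T$. When studying one check of degree $d$, we may thus assume that its local code consists of the *zero-sum words* of $\mathbb F^d$. We denote the cone of this check by $\mathcal K^{(d)}$.

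**Definition II.2.** Let $Z$ be a nonnegative integer $(q-1)\times d$ matrix. Its *defect* $\operatorname{def}(Z)$ is the least number of words with nonzero sum in a representation $Z=\sum_\mu\chi(w_\mu)$, $w_\mu\in\mathbb F^d$.

By the construction in Lemma II.1, this is the least number of unsatisfied copies of the check in a labeled cover with matrix $Z$.

## III. Codes over Small Fields

In this section we collect the known results.

**Theorem III.1** ([4], [5], [6]). Let $q\in\{2,3,4\}$. A nonnegative integer matrix is a pseudocodeword matrix if and only if it lies in $\mathcal K_q(H)$ and has zero syndrome.

**Theorem III.2** ([4], [5]). Let $q\in\{2,3\}$. The positive real multiples of pseudocodeword matrices are dense in $\mathcal K_q(H)$.

The case $q=4$ comes from phylogenetics, where the polytope of one check appears as the polytope of a group-based model on a claw tree. This polytope is normal for $\mathbb Z_2^2$ [6] and for $\mathbb Z_3$ [7]. For $d=3$, Dinu and Vodička [8] showed that it is normal only for $\mathbb Z_2,\mathbb Z_3,\mathbb Z_2^2,\mathbb Z_4,\mathbb Z_5,\mathbb Z_7$. Rosnes and Helmling [9] determined its facets over $\mathbb F_3$ and conjectured complete lists over $\mathbb F_5$ and $\mathbb F_7$.

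For any finitely generated semigroup of integer vectors, some translate of its cone contains no point of its lattice that is missing from the semigroup [10]. Quantitative versions appear in [11], [12]. They translate by a multiple of the sum of all generators, and their bounds on the multiple grow with the dimension. For one check, that sum is already $q^{d-2}J$.

## IV. Codes in Characteristic Two

We first show that Theorem III.1 can fail by a wide margin. The obstruction is an odd-set argument of the kind used in matching theory [13]. Parity obstructions to normality also appear in [7], [8].

**Theorem IV.1.** Let $q\ge32$ be a power of two, and let $d\ge3$.

1. Some integer $Z\in\mathcal K^{(d)}$ with zero syndrome has $\operatorname{def}(Z)\ge(q-16)/24$.
2. Put $h=\lceil (q-16)/24\rceil-1$ and $\varepsilon=2h/((d-2)(q+2))$. Some integer $F\in\varepsilon J+\mathcal K^{(d)}$ with zero syndrome is not a pseudocodeword matrix.

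For $d=3$, the number $\varepsilon$ tends to $1/12$ as $q$ grows. Since $J\in\mathcal K^{(d)}$, part 2 also holds for every smaller $\varepsilon\geq 0$.

*Proof.* Fix an additive subgroup $U=\{0,a,b,a+b\}$ of order four. Define a linear form $\ell$ by the following coefficients.

| | $\alpha\in U\setminus\{0\}$ | $\alpha\notin U$ |
|---|---|---|
| position $1$ | $-2$ | $-1$ |
| positions $2,\dots,d$ | $2$ | $1$ |

Let $o(F)$ count the cosets of $U$, other than $U$, that contain the values of an odd number of tokens of $F$. The function $\psi=o-3\ell$ is subadditive.

Consider a zero-sum word $v$ with $e$ entries outside $U$. Then $e\ne1$.

- If $e=0$, then $o(\chi(v))=0$. Also $\ell(\chi(v))\ge0$, because $v_1$ cannot be the only nonzero entry.
- If $e=2$, the two entries lie in one coset. Again $o(\chi(v))=0$ and $\ell(\chi(v))\ge0$.
- If $e\ge3$, then $o(\chi(v))\le e\le3(e-2)\le3\ell(\chi(v))$.

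Thus $\psi(\chi(v))\le0$. For an arbitrary word $w$, summing over its tokens gives $\psi(\chi(w))\le6$. Hence
$$\operatorname{def}(F)\ge\psi(F)/6. \tag{1}$$

*Part 1.* Let $W$ be a complement of $U$. Obtain $X$ from $W$ by deleting a subgroup of order four. Then $|X|=q/4-4$ is even, and the elements of $X$ sum to zero. For $x\in X$ take the five zero-sum words
$$(x,x,0),\quad(a,x,x+a),\quad(b,x+a+b,x+a),\quad(a+b,x+a+b,x),\quad(x,0,x),$$
padded with zeros. Each has $\ell=0$. Let $Z\in\mathcal K^{(d)}$ be half the sum of all their matrices.

The matrix $Z$ has $|X|/2$ tokens $(1,u)$ for each $u\in U\setminus\{0\}$. Its other tokens are
$$(1,x),\ (2,x),\ (2,x+a+b),\ (3,x),\ (3,x+a)\qquad(x\in X).$$
So $Z$ is integral, and its token values sum to $\sum_{x\in X}(x+b)=0$. Since $\psi(Z)=|X|$, the claim follows from (1).

*Part 2.* Call a zero-sum word *tight* if $\ell$ vanishes on its matrix. We claim that the matrices of tight words span $\ker\ell$. Let a linear form with coefficients $\varphi_i(\alpha)$ vanish on all of them.

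The words with $\alpha$ in positions $1$ and $i$ and zeros elsewhere give $\varphi_i=-\varphi_1$ for $i\ge2$. The words $(u,x,x+u)$ then give
$$\varphi_2(x)+\varphi_2(x+u)=\varphi_2(u)\qquad(u\in U\setminus\{0\},\ x\notin U).$$
Summing over a coset shows that $\varphi_2$ is constant on $U\setminus\{0\}$. The values of $\varphi_2$ at any two distinct elements of a coset $x+U\neq U$ therefore sum to $\varphi_2(a)$, so each equals $\varphi_2(a)/2$. The form is thus a multiple of $\ell$, which proves the claim.

Take $w=(0,x,x,0,\dots,0)$ with $x\notin U$. We have $\ell(\chi(w))=2$ and $\ell(J)=(d-2)(q+2)$, so $h\chi(w)-\varepsilon J\in\ker\ell$. Let $B$ be the sum of the matrices of all tight words. By the claim, for a large integer $N$,
$$F=Z+h\chi(w)+NB\in\varepsilon J+\mathcal K^{(d)}.$$
This matrix has zero syndrome. The word $w$ and all tight words have $o=0$, so $\psi(F)=|X|-6h>0$. Now apply (1). ∎

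## V. Codes over Arbitrary Fields

Our argument has two parts. A fractional decomposition into local codewords can be rounded with a small remainder, and a few all-ones columns can absorb any small remainder. The absorption rests on the following theorem.

**Hall's theorem** [14]. Let $G$ be an abelian group of order $q$, and let $g_1,\dots,g_q\in G$ have sum zero. Then there are orderings $a_1,\dots,a_q$ and $b_1,\dots,b_q$ of $G$ with $a_\mu+b_\mu=g_\mu$ for all $\mu$.

**Lemma V.1.** Let $r\ge0$ and $c\ge1$ be integers, and let $T\subseteq\{1,\dots,d\}$ satisfy
$$2(r+c)\le c|T|. \tag{2}$$
Let $R$ be a nonnegative integer matrix with column weights at most $rq$. If the token values of $R+cJ_T$ sum to zero, then $R+cJ_T$ is the sum of the matrices of $(r+c)q$ zero-sum words.

*Proof.* Put $t=r+c$, and note that $|T|\ge2$. List $T$ cyclically and group the first $2t$ terms into consecutive pairs. Each pair consists of distinct positions. By (2), each position occurs in at most $c$ pairs.

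Form a table with $tq$ rows whose column $i$ holds the values of the tokens of position $i$, padded with zeros. A column in $T$ has at least $c$ zeros, so it contains $c$ disjoint copies of $\mathbb F$. Divide the rows into $t$ blocks of $q$ rows, one block for each pair. Permute the entries within columns so that, in each block, both columns of its pair contain every element of $\mathbb F$ once.

Consider a block with pair $(i,i')$. Let $s_\mu$ be the sum of its $\mu$-th row outside these two columns. Apply Hall's theorem to
$$-s_1,\ \dots,\ -s_{q-1},\ s_1+\dots+s_{q-1},$$
and place $a_\mu,b_\mu$ in columns $i,i'$ of row $\mu$. The first $q-1$ rows of the block now have sum zero. This remains true if all $(a_\mu,b_\mu)$ are replaced by $(a_\mu+u,b_\mu-u)$, which is again a permutation within columns.

Do this in every block, and let $\rho$ be the last row of the last block. Treat the other blocks in turn. In each, choose $u$ so that $a_q+u+\rho_{i'}+s_q=0$. Then exchange the entries of column $i'$ in $\rho$ and in the last row of the block. That row now has sum zero.

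At the end, every row except possibly $\rho$ has sum zero. The whole table sums to zero, so $\rho$ does too. ∎

**Example V.1.** Take $q=5$, $d=|T|=4$ and $r=c=1$. Let $R$ consist of five tokens $(1,1)$. Then $R\notin\mathcal K^{(4)}$, but $R+J$ is the sum of the matrices of the ten words $(\alpha,-\alpha,0,0)$ and $(1,0,\alpha,4-\alpha)$, $\alpha\in\mathbb F_5$.

Our first rounding lemma combines an exponential estimator, as in [15], with pipage rounding [16].

**Lemma V.2.** Let the zero-sum words $v\in\mathbb F^d$ carry weights $x_v\ge0$ with total $M$. For all $i$ and all $\alpha\in\mathbb F$, including $\alpha=0$, put
$$b_{i,\alpha}=\Big\lceil\sum_{v:\,v_i=\alpha}x_v\Big\rceil .$$
Then there is a list of at least $M-(3d-1)q/8$ zero-sum words in which each $\alpha$ occurs at most $b_{i,\alpha}$ times in position $i$.

*Proof.* By Carathéodory's theorem for cones, we may keep the $dq$ sums above unchanged and assume that the weights are supported on a set $V$ of at most $dq$ words. Put $\lfloor x_v\rfloor$ copies of each $v$ on the list, and reduce $x_v$, $M$ and $b_{i,\alpha}$ accordingly. We may now assume $0\le x_v<1$.

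On the polytope
$$Q=\Big\{y\in[0,1]^V:\sum_{v:\,v_1=\alpha}y_v\le b_{1,\alpha}\ \text{ for all }\alpha\Big\}$$
consider the function
$$\Phi(y)=\sum_{v\in V}y_v-\sum_{i=2}^d\sum_{\alpha\in\mathbb F}8^{-b_{i,\alpha}-1}\prod_{v:\,v_i=\alpha}(1+7y_v).$$

Start at $y_v=(8^{x_v}-1)/7$. On $[0,1]$, the function $x-(8^x-1)/7$ is concave and vanishes at both ends. Its maximum, attained where $8^x=7/\ln8$, is $0.2456\ldots<1/4$. Thus $x_v-1/4\le y_v\le x_v$, and $y\in Q$. Each product in $\Phi$ is at most $8^{b_{i,\alpha}}$, so
$$\Phi(y)\ge M-\frac{dq}4-\frac{(d-1)q}8=M-\frac{(3d-1)q}8 .$$

We make $y$ integral without leaving $Q$ or decreasing $\Phi$, by repeating two moves.

- Suppose that $y_v,y_w$ are fractional, $v\neq w$ and $v_1=w_1$. Along the line that increases $y_v$ and decreases $y_w$ equally, $\Phi$ is a polynomial of degree at most two with a nonnegative quadratic coefficient. Move to the better end of the feasible segment.
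- Suppose that $y_v$ is the only fractional coordinate with first symbol $v_1$. Both values $0$ and $1$ are feasible, since $b_{1,v_1}$ is an integer. As $\Phi$ is affine in $y_v$, we take the better one.

Each move reduces the number of fractional coordinates. The final $y$ selects a set of words, in which $\alpha$ occurs $N_{i,\alpha}$ times in position $i$, say. The bounds in position $1$ hold. The other bounds can be restored by deleting at most
$$\sum_{i\ge2}\sum_\alpha\max\{N_{i,\alpha}-b_{i,\alpha},0\}\le\sum_{i\ge2}\sum_\alpha8^{N_{i,\alpha}-b_{i,\alpha}-1}$$
words. At least $\Phi(y)$ words remain. ∎

For large $d$ there is a much better bound. Its proof uses iterated rounding with grouped constraints, in the spirit of [17], [18].

**Lemma V.3.** Let $\lambda=\lceil\log_2\min\{d,q^3\}\rceil$. Every integer $Z\in\mathcal K^{(d)}$ satisfies
$$\operatorname{def}(Z)\le(21\lambda+24)q .$$

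In particular, the defect is $O(q\log q)$ for all degrees. By Theorem IV.1, in characteristic two this is optimal up to the logarithmic factor.

*Proof.* We must partition the tokens into sets with no repeated position, all but $(21\lambda+24)q$ of which have sum zero.

Any $q$ elements of $\mathbb F$ contain a nonempty zero-sum subsequence, by the pigeonhole principle applied to partial sums. So every sequence splits into parts of size at most $q$, of which at most one has nonzero sum. In particular, we can write $Z=\sum_vx_v\chi(v)$ with $x_v\ge0$, using only zero-sum words with at most $q$ nonzero entries.

*Step 1: a flow.* If $d\le q^3$, call every position *heavy* and give each its own time slot.

If $d>q^3$, let $T_\alpha$, for $\alpha\in\mathbb F^*$, be a set of $q^2$ positions with the largest entries $z_i^{(\alpha)}$. Call the positions in $\bigcup_\alpha T_\alpha$ *heavy* and the rest *light*. Give each heavy position its own slot, and add $q$ further slots.

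In both cases the slots can be numbered $1,\dots,D$ with $D\le2^\lambda$. The *class* of a token $(i,\alpha)$ is $(i,\alpha)$ if $i$ is heavy, and $(*,\alpha)$ if $i$ is light.

For each word $v$, put its nonzero heavy entries in their slots, and its nonzero light entries in distinct additional slots. Let $x(\tau,s,\alpha)$ be the total weight of the words that have $\alpha\ne0$ in slot $\tau$ and whose entries in earlier slots sum to $s$. This variable has class $(i,\alpha)$ if $\tau$ is the slot of the heavy position $i$, and class $(*,\alpha)$ otherwise. The variables of a class sum to an integer, namely the number of tokens of that class.

Regard $x(\tau,s,\alpha)$ as an amount that leaves state $s$ at time $\tau$ and enters state $s+\alpha$ at time $\tau+\frac12$. The *stock* of a state $s\ne0$ at a given time is the amount that has entered it, minus the amount that has left it. Each word traces a walk from $0$ to $0$. Hence all stocks are nonnegative at all times, and zero at the end.

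*Step 2: rounding the flow.* Given $u$ linear forms, perform the following operation. Fix the integral variables, and confine every other variable between its floor and its ceiling. Keep the class sums and the values of the $u$ forms, and pass to a vertex of the resulting polytope.

Suppose $N'$ variables are fractional at that vertex. A class containing one of them contains at least two, so $N'\le u+N'/2$. Thus $N'\le2u$. No variable changes by more than $1$.

First apply the operation to the forms giving the amounts that leave and enter each nonzero state in each slot. No stock changes, and at most $4qD$ variables remain fractional.

Now suppose that $N$ variables are fractional. For each $s\ne0$, list in time order the fractional variables that enter or leave $s$. Cut the list into runs of eight, followed by at most seven further variables. Apply the operation to the signed sums of the runs, with plus for entering and minus for leaving.

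Each variable is on at most two lists, so $u\le N/4$ and at most $N/2$ variables remain fractional. The stock at any time involves an initial segment of a list, so it changes by at most $7$.

After $\lambda$ such rounds, at most $4q$ variables are fractional. Let $N_s$ of them enter or leave $s$, so that $\sum_sN_s\le8q$. One more operation, with $u=0$, makes all variables nonnegative integers. Put $r_s=7\lambda+N_s$. The stock of $s$ is now always at least $-r_s$, and at the end it is at most $r_s$. Moreover,
$$\sum_{s\ne0}r_s\le(7\lambda+8)q .$$

*Step 3: forming the sets.* Place $r_s$ empty sets at each state $s\ne0$, and as many as needed at state $0$. In slot $\tau$, simultaneously for all $s$ and $\alpha$, take $x(\tau,s,\alpha)$ sets from state $s$. Add to each an unused token of the class of that variable, and move it to state $s+\alpha$.

This is possible because $r_s$ plus the stock of $s$ is never negative. All tokens are used, because the class sums were preserved. No set receives two tokens of the same heavy position.

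A set that starts and ends at $0$ has sum zero. At most $r_s$ sets start at $s\ne0$, and at most $2r_s$ sets end there. So at most $(21\lambda+24)q$ sets have nonzero sum.

*Step 4: separating the light positions.* Split the sets into parts of size at most $q$, without increasing the number of nonzero sums. Fix a light position $i$, and choose a linear order $\preceq$ on $\mathbb F^*$ along which $z_i^{(\alpha)}$ is nondecreasing. Call a token $(i,\alpha)$ *offending* if its set contains another token $(i,\beta)$ with $\beta\preceq\alpha$.

Take an offending token with $\alpha$ least, lying in a set $A$. Call a token $(i',\alpha)$ a *candidate* if $i'\in T_\alpha$ and position $i'$ does not occur in $A$. Since $A$ has at most $q-2$ heavy tokens, there are at least $(q^2-q+2)z_i^{(\alpha)}$ candidates.

At most $(q-1)z_i^{(\alpha)}$ sets contain a token $(i,\beta)$ with $\beta\preceq\alpha$. Together they hold at most $(q-1)^2z_i^{(\alpha)}$ candidates. Hence some candidate lies in a set with no such token. Exchange it with the offending token.

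The exchange preserves all sums and sizes, repeats no heavy position, and moves no token of another light position. It reduces the number of offending tokens of value $\alpha$ and creates none of smaller value. After finitely many exchanges, position $i$ is therefore repeated in no set. Treating each light position in turn completes the proof. ∎

We can now prove our main results.

**Theorem V.4.** Let $q$ be any prime power, and let all checks of $H$ have degree at least two. Let $E$ be one of the following matrices:

- **(a)** $E=2J$;
- **(b)** $E=J$, provided that $d_j\ge10$ for all $j$;
- **(c)** $E=J_T$, provided that $|T\cap\mathcal I_j|\ge42\lceil\log_2\min\{d_j,q^3\}\rceil+50$ for all $j$.

Then an integer matrix $F\in E+\mathcal K_q(H)$ is a pseudocodeword matrix if and only if it has zero syndrome.

In cases (a) and (b), if $F$ has zero syndrome and $F-E\in M\mathcal P_q(H)$ for a positive integer $M$, then $F$ is realized in a cover of degree $M+3q$.

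*Proof.* Necessity follows from Lemma II.1. Assume that $F$ has zero syndrome. Fix a check of degree $d$, normalized as in Section II, and let $Z$ be the restriction of $F-E$ to it.

*Cases (a) and (b).* Write $E=cJ$, and take an integer $M$ as in the statement; every sufficiently large $M$ qualifies. The column weights of $F$ are at most $M+c(q-1)$.

If $d=2$, the restriction of $F$ satisfies $f_1^{(\alpha)}=f_2^{(-\alpha)}$. It is then a sum of at most $M+c(q-1)$ matrices $\chi(\alpha,-\alpha)$.

Let $d\ge3$, and write $Z=\sum_vx_v\chi(v)$ with $x_v\geq0$ and $\sum_vx_v=M$. The sums in Lemma V.2 are integers, so $\sum_\alpha b_{i,\alpha}=M$ for each $i$. That lemma gives $L$ zero-sum words whose matrices add up to some $P\le Z$. The remainder $R=Z-P$ has column weights at most
$$M-L\le(3d-1)q/8 .$$

Put $r=\lceil(M-L)/q\rceil$. We have
$$\frac{3d-1}8\le d-2\quad(d\ge3),\qquad\frac{3d-1}8\le\Big\lfloor\frac d2\Big\rfloor-1\quad(d\ge10).$$
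So (2) holds in both cases, with all $d$ positions in the role of $T$. The token values of $R+cJ$ sum to zero, since those of $Z+cJ$ and of $P$ do. By Lemma V.1, $Z+cJ$ is the sum of the matrices of
$$L+(r+c)q<M+(c+1)q\le M+3q$$
zero-sum words. Lemma II.1 now gives the cover.

*Case (c).* By Lemma V.3, $Z=P+R$, where $P$ is a sum of matrices of zero-sum words and $R\geq0$ has column weights at most $rq$, with $r=21\lambda+24$. The hypothesis on $T$ is exactly (2) for $c=1$ and the set $T\cap\mathcal I_j$. Apply Lemmas V.1 and II.1. ∎

The two conditions of Theorem III.1 thus keep an exact meaning over every field.

**Corollary V.5.** Let $q$ be any prime power, and let all checks of $H$ have degree at least two. An integer matrix $F$ lies in $\mathcal K_q(H)$ and has zero syndrome if and only if $kF+2J$ is a pseudocodeword matrix for every integer $k\ge1$.

*Proof.* The sum of all elements of $\mathbb F$ equals its own negative, so $\sigma_i(2J)=0$. The forward implication is then Theorem V.4(a). Conversely, $k=1$ gives the syndrome condition. Also $F+(2/k)J\in\mathcal K_q(H)$ for all $k$, and the cone is closed. ∎

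**Theorem V.6.** Let $q$ be any prime power, and let all checks of $H$ have degree at least two. For every real $Z\in\mathcal K_q(H)$ there is an unscaled pseudocodeword matrix $F$ with
$$0\le f_i^{(\alpha)}-z_i^{(\alpha)}<6\qquad\text{for all }i\text{ and all }\alpha\in\mathbb F^* .$$

*Proof.* Let $Y$ consist of one token $(i,-\sigma_i(\lceil Z\rceil))$ for each $i$ with $\sigma_i(\lceil Z\rceil)\ne0$. Put
$$F=\lceil Z\rceil+Y+4J .$$
The stated inequalities hold, and $\sigma_i(F)=0$ for all $i$. The construction commutes with multiplying a position by a nonzero scalar, so we may normalize any given check. For the same reason, a check of degree two again satisfies $f_1^{(\alpha)}=f_2^{(-\alpha)}$, and its restriction decomposes.

Now restrict all matrices to a check of degree $d\ge3$. Apply Lemma V.2 to a decomposition of $Z$ of total weight $M$. This gives $L$ words whose matrices add up to some $P\le\lceil Z\rceil$. Column $i$ of $\lceil Z\rceil-P$ has weight at most
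$$\sum_{\alpha\in\mathbb F}b_{i,\alpha}-L<M+q-L\le(d-1)q .$$
These weights are integers, so $R=\lceil Z\rceil+Y-P$ has column weights at most $(d-1)q$.

Condition (2) with $r=d-1$, $c=4$ and $|T|=d$ reads $2(d+3)\le4d$, which holds. By Lemma V.1, $R+4J$ is a sum of matrices of zero-sum words, and hence so is $P+R+4J$. Lemma II.1 completes the proof. ∎

Applying Theorem V.6 to $NZ$ for a positive integer $N$ gives Theorem III.2 over every finite field, with entrywise error below $6/N$ at scale $1/N$. We do not know whether $E=J$ suffices in Theorem V.4 for all check degrees, or whether the logarithmic factor in Lemma V.3 is needed.
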